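# Exact Parallel Sampling of Soft Greedy for Objectives with Diminishing Overlaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-adaptivity algorithms for submodular maximization match the worst-case ratio of greedy. In experiments they also come close to its value on individual instances, which a worst-case ratio does not explain. We ask when a parallel algorithm can match greedy on every instance. Our benchmark is *soft greedy*, which picks each element with probability proportional to a large power of its slightly shifted marginal contribution.

Suppose the overlap between any two elements can only shrink as the solution grows, as it does for coverage, facility location and influence. We show that the soft greedy sequence can then be sampled *exactly* in few rounds. With $n$ elements, budget $k$, and parameters giving a $1-1/e-O(\epsilon)$ approximation for monotone objectives, this takes $O(\epsilon^{-1}\log n\log^2 k)$ rounds and nearly linearly many queries in expectation. The result follows from a general theorem on sequential sampling with non-increasing supermodular weights, which also covers $k$-means++.

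Submodularity alone does not suffice. There are monotone submodular functions on which every algorithm with polynomially many queries and $o(k^{1/3}/\log k)$ rounds obtains at most $3/4+\epsilon$ of the value of a sufficiently sharp soft greedy. A constant gap remains when the curvature and homogeneity parameters are arbitrarily small constants.

## 1. Introduction

The greedy algorithm is the default method for maximizing a monotone submodular function under a cardinality constraint $k$. It guarantees a $1-1/e$ fraction of the optimum (Nemhauser et al., 1978), and on real data it usually does much better. Its drawback is that its $k$ choices are made one after another.

Balkanski & Singer (2018a) measured this drawback by *adaptivity*, the number of rounds of parallel queries. They showed that logarithmically many rounds suffice for a constant approximation and are nearly necessary. The ratio $1-1/e-\epsilon$ was soon reached with logarithmic adaptivity (Balkanski et al., 2019; Ene & Nguyen, 2019; Fahrbach et al., 2019).

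These theorems compare two worst cases. The experiments of Balkanski & Singer (2018b) show something stronger: on each of their instances, adaptive sampling finishes close to greedy. They proposed small *curvature* and good *homogeneity* as explanations. Their observation raises a question that approximation ratios cannot settle, because greedy may be far above its guarantee on a given instance.

*For which objectives can a parallel algorithm do as well as greedy on every instance?*

We study this question for SOFT-GREEDY, a standard randomized form of greedy. It picks $a$ with probability proportional to $(f_S(a)+\delta)^\beta$, where $f_S(a)$ is the marginal contribution of $a$ to the current solution $S$. Equivalently, it is greedy run on shifted marginals with fresh multiplicative noise of order $1/\beta$.

The property that we use concerns the *overlap* $f_S(b)-f_{S+a}(b)$. Submodularity says that overlaps are non-negative. We say that $f$ has *diminishing overlaps* if they are also non-increasing in $S$. Both objectives in the experiments of Balkanski & Singer (2018b) have this property. We show:

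- **Exact parallel sampling.** Consider any process that picks $k$ elements in sequence, with probabilities proportional to non-increasing supermodular weights. It can be sampled exactly in $O(\log k\cdot\log(k\Gamma))$ expected rounds, where $\Gamma$ bounds the factor by which the total weight can fall (Theorem 1).
- **No loss on any instance.** If $f$ has diminishing overlaps, then SOFT-GREEDY with $\beta=O(\epsilon^{-1}\log n)$ and a suitable $\delta$ can be sampled exactly in $O(\epsilon^{-1}\log n\log^2k)$ expected rounds (Theorem 2 and Corollary 1).
- **A polynomial lower bound for general submodular functions.** With polynomially many queries, $\Omega(k^{1/3}/\log k)$ rounds are needed to exceed $3/4+\epsilon$ of the value of SOFT-GREEDY with $\beta\ge C_\epsilon\log n$. A smaller constant gap holds for any fixed positive curvature and homogeneity parameters (Theorem 3).
- **Randomization is needed.** Reproducing deterministic greedy with polynomially many queries takes $\Omega(k)$ rounds for $k\le\sqrt n$, even on weighted coverage functions when the universe may be exponentially large (Theorem 4).

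The algorithm is a new form of adaptive sampling, and we do not reanalyze the original one. It samples a batch of proposals and repeatedly recomputes, in parallel, which of them the sequential process would accept. An error survives $i$ iterations only along a chain of $i$ elements, each influencing the next. The main observation is that the total weight of chains of length $i+1$ is at most the rate at which the process destroys chains of length $i$. Long chains therefore become light, however strongly the elements interacted at the start.

**Paper organization.** Section 2 gives definitions. Section 3 presents and analyzes the algorithm. Section 4 proves the lower bounds. Section 5 gives applications, and Section 6 discusses related work.

## 2. Preliminaries

The ground set $N$ has $n$ elements, and $2\le k\le n$. We write $S+a$ for $S\cup\{a\}$ and $f_S(a)=f(S+a)-f(S)$. An algorithm works in *rounds*, and its queries in one round may depend only on answers from earlier rounds. Algorithms may draw exact uniform and Poisson variables.

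Let $f$ be monotone with $f(\emptyset)=0$, and let $\mathtt{OPT}=\max_{|S|\le k}f(S)$. The function has *curvature* at most $\kappa$ if $f_S(a)\ge(1-\kappa)f(a)$ whenever $a\notin S$. It is *$\mu$-homogeneous* if $f(a)\le(1+\mu)\mathtt{OPT}/k$ for all $a$.

**Definition 1.** *A function $f$ has* diminishing overlaps *if, for all $S\subseteq S'$ and distinct $a,b\notin S'$,*
$$f_S(b)-f_{S+a}(b)\ \ge\ f_{S'}(b)-f_{S'+a}(b)\ \ge\ 0 .$$

This is submodularity together with the second-order supermodularity of Korula et al. (2015). Monotonicity is not required.

**Sequential samplers.** A *weight system* consists of functions $w_a:2^N\to\mathbb R_{\ge0}$ with $w_a(S)=0$ for $a\in S$. Let $W(S)=\sum_a w_a(S)$. Call $S$ *active* if $|S|<k$ and $W(S)>0$. We assume that $\emptyset$ is active.

The *sequential sampler* starts from $\emptyset$. While $S$ is active, it adds $a$ with probability $w_a(S)/W(S)$. The *range* of the system is
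$$\Gamma=\max_{S\text{ active}}W(\emptyset)/W(S).$$
The *influence* of $a$ on $b$ is $I_{ab}(S)=w_b(S)-w_b(S+a)$, where $a=b$ is allowed.

**Definition 2.** *A weight system is* supermodular *if $I_{ab}(S)\ge I_{ab}(S')\ge0$ for all $a,b$ and all $S\subseteq S'$. That is, every $w_b$ is non-increasing and supermodular.*

For $\beta\ge1$ and $\delta>0$, SOFT-GREEDY$(\beta,\delta)$ is the sequential sampler with
$$w_a(S)=\big(\max\{f_S(a),0\}+\delta\big)^\beta\qquad(a\notin S).$$
Throughout, $m=\max\{0,\max_a f_\emptyset(a)\}$.

## 3. The Algorithm

We run the sampler in continuous time. Let $(S_t)_{t\ge0}$ be the Markov chain that starts at $\emptyset$ and adds $a$ at rate $w_a(S_t)$. Its first $k$ additions, or all of them if there are fewer, have the law of the sequential sampler.

**Description of the algorithm.** Time is cut into windows of geometrically growing length. At the start of a window, the algorithm queries all weights and draws *proposals* $(a,t,\theta)$. A proposal adds $a$ at time $t$, provided that the weight of $a$ is then at least $\theta$. The algorithm guesses which proposals are accepted, and revises the guess until it stops changing.

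For a set $A$ of proposals, $A(t)$ denotes the set of elements having a proposal in $A$ strictly before time $t$.

**Algorithm 1** PARALLEL-SAMPLING

**input** weight system $w$, budget $k$

1. Initialize $S\leftarrow\emptyset$ and $T\leftarrow0$.
2. **while** $|S|<k$ **do**
   - Query $w_a(S)$ for all $a$. If $W(S)=0$, leave the loop.
   - Set $\tau\leftarrow1/W(\emptyset)$ if $T=0$, and $\tau\leftarrow T/4$ otherwise.
   - Draw a unit-intensity Poisson process $P$ on $\{(a,t,\theta):T<t\le T+\tau,\ 0<\theta\le w_a(S)\}$.
   - Set $A_0\leftarrow\emptyset$, $A_1\leftarrow P$ and $i\leftarrow1$.
   - **while** $A_i\ne A_{i-1}$, set $A_{i+1}\leftarrow\{(b,t,\theta)\in P:\theta\le w_b(S\cup A_i(t))\}$ and increment $i$.
   - Append the elements of $A_i$ to $S$ in time order, and set $T\leftarrow T+\tau$.
3. **return** the first $k$ elements of $S$, or all of $S$ if it has fewer.

The algorithm does not need to know $\Gamma$. For the analysis, fix a supermodular weight system and let $D_i=A_i\triangle A_{i-1}$.

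**Lemma 1.** *The output of Algorithm 1 has the law of the sequential sampler. In each window $D_{|P|+1}=\emptyset$, and $A_{i+1}$ can be computed in one round with $|D_i|$ queries.*

*Proof.* Write the update as $A_{i+1}=\Phi(A_i)$, and note that $A_1=\Phi(A_0)$. Whether a proposal lies in $\Phi(A)$ depends on $A$ only through earlier proposals. So $\Phi$ has a unique fixed point, obtained by deciding the proposals in time order. By induction, $A_i$ agrees with it on the first $i$ proposals.

Weights do not increase during the window. Hence, when the current set is $S'\supseteq S$, acceptable proposals for $b$ arrive at rate exactly $w_b(S')$. The fixed point is therefore a run of the chain $(S_t)$ over the window.

Finally, $\Phi$ reverses inclusion, and $A_0\subseteq A_2\subseteq A_1$. By induction, $A_{i+1}$ lies between $A_{i-1}$ and $A_i$. Only the proposals in $D_i$ need to be queried again. □

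### 3.1. Chains of influence

For an active set $S$, define $Z_0(S)=k-|S|$ and, for $i\ge1$,
$$Z_i(S)=\sum_{a_1,\dots,a_i\in N}w_{a_1}(S)\,I_{a_1a_2}(S)\cdots I_{a_{i-1}a_i}(S).$$
In particular $Z_1=W$. For inactive $S$, set $Z_i(S)=0$ for all $i$. The analysis has two steps:

1. We bound the number of proposals that are still changing by $\tau^iZ_i/i!$.
2. We show that at time $t$ the expectation of $Z_i$ is at most $k\cdot i!/t^i$.

The factorials cancel, so a window can be a constant fraction of the elapsed time.

**Lemma 2.** *In a window of length $\tau$ that starts from an active set $S$, we have $\mathbb E|D_i|\le\tau^iZ_i(S)/i!$ for all $i\ge1$.*

*Proof.* Adding or removing one element at a time, supermodularity gives
$$|w_b(S\cup X)-w_b(S\cup Y)|\le\sum_{a\in X\triangle Y}I_{ab}(S).\tag{1}$$
Let $c_i(b,s)$ be the expected number of proposals for $b$ in $D_i$ with time at most $T+s$. Then $c_1(b,s)=s\,w_b(S)$.

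A proposal $(b,t,\theta)$ lies in $D_{i+1}$ exactly when $\theta$ lies between $w_b(S\cup A_i(t))$ and $w_b(S\cup A_{i-1}(t))$. Both numbers are determined by the proposals before time $t$. Mecke's formula for Poisson processes (Last & Penrose, 2017, Theorem 4.1) gives the equality below, and (1) gives the inequality:
$$\begin{aligned}c_{i+1}(b,s)&=\int_T^{T+s}\mathbb E\big|w_b(S\cup A_i(t))-w_b(S\cup A_{i-1}(t))\big|\,dt\\&\le\int_0^s\sum_a c_i(a,u)\,I_{ab}(S)\,du .\end{aligned}$$
By induction, $c_i(b,s)$ is at most $s^i/i!$ times the part of $Z_i(S)$ with $a_i=b$. Sum over $b$. □**Lemma 3.** *Let $p(s)$ be the probability that $S_s$ is active. For all $0\le s\le t$ and $i\ge1$,*
$$\frac{(t-s)^i}{i!}\,\mathbb E[Z_i(S_t)]\le k\,p(s).$$

*Proof.* We first show that, for all $S$ and all $j\ge0$,
$$\sum_a w_a(S)\big(Z_j(S+a)-Z_j(S)\big)\le-Z_{j+1}(S).\tag{2}$$
Supersets of inactive sets are inactive, so both sides vanish when $S$ is inactive. Let $S$ be active. For $j=0$, each addition lowers $Z_0$ by at least one, which gives (2).

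For $j\ge1$, write $Z_j(S)=\sum_b w_b(S)Y_b(S)$. Here $Y_b(S)$ sums the products of influences over chains of $j$ elements starting at $b$. Influences are non-negative and non-increasing in $S$, so $Y_b$ is too. Therefore
$$Z_j(S+a)\le\sum_b w_b(S+a)Y_b(S)=Z_j(S)-\sum_bI_{ab}(S)Y_b(S).$$
This also holds if $S+a$ is inactive, since the left side is then zero. Multiplying by $w_a(S)$ and summing over $a$ proves (2).

Let $g_j(t)=\mathbb E[Z_j(S_t)]$. The left side of (2) is the generator of the finite chain applied to $Z_j$, so $g_j'\le-g_{j+1}$. Consequently, for $t\ge s$,
$$\frac{d}{dt}\sum_{j=0}^{i}\frac{(t-s)^j}{j!}g_j(t)\le-\frac{(t-s)^i}{i!}g_{i+1}(t)\le0 .$$
All terms of the sum are non-negative, and at $t=s$ it equals $g_0(s)\le k\,p(s)$. □

**Theorem 1.** *For every supermodular weight system with range $\Gamma$,* PARALLEL-SAMPLING *outputs a sequence with exactly the law of the sequential sampler. In expectation it uses $O(\log k\cdot\log(k\Gamma))$ rounds and $O(n\log(k\Gamma))$ weight queries.*

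*Proof.* Exactness is Lemma 1. In the first window $|P|$ is Poisson with mean one, so the inner loop uses $O(1)$ rounds and queries in expectation.

The later windows start at times $T_j=(5/4)^{j-1}/W(\emptyset)$ for $j\ge1$. Put $p_j=p(T_j/2)$. Window $j$ draws proposals only if $S_{T_j}$ is active, which has probability at most $p_j$. If it is not active, take $D_i=\emptyset$. Apply Lemma 2 with $\tau=T_j/4$, and then Lemma 3 with $s=T_j/2$ and $t=T_j$:
$$\mathbb E|D_i|\le\frac{(T_j/4)^i}{i!}\,\mathbb E[Z_i(S_{T_j})]\le2^{-i}k\,p_j .$$
The expected number of rounds in window $j$ is thus at most
$$p_j+\sum_{i\ge1}\min\{p_j,\,2^{-i}kp_j\}=O(p_j\log k).$$
The expected number of queries is at most $(n+k)p_j$.

On active sets, $Z_1\ge W(\emptyset)/\Gamma$. Lemma 3 with $s=0$ and $i=1$ therefore gives $p(t)\le k\Gamma/(tW(\emptyset))$. Hence $p_j\le\min\{1,\,2k\Gamma(4/5)^{j-1}\}$, and $\sum_jp_j=O(\log(k\Gamma))$. Detecting $W(S)=0$ costs at most one further round of $n$ queries. □

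### 3.2. Soft greedy

**Lemma 4.** *Let $u$ and $v$ be non-increasing supermodular set functions.*

1. *If $\psi:\mathbb R\to\mathbb R$ is convex and non-decreasing, then $\psi\circ u$ is non-increasing and supermodular.*
2. *If $u,v\ge0$, then $uv$ is non-increasing and supermodular.*

*Proof.* Let $d=u(S)-u(S+a)$, which is non-negative and non-increasing in $S$. For the first claim, $\psi(x)-\psi(x-d)$ is non-negative and non-decreasing in both $x$ and $d\ge0$. For the second,
$$(uv)(S)-(uv)(S+a)=d\cdot v(S)+u(S+a)\big(v(S)-v(S+a)\big),$$
and every factor on the right is non-negative and non-increasing in $S$. □

**Theorem 2.** *Let $f$ have diminishing overlaps, let $\beta\ge1$ and $\delta>0$, and put $\ell=\log n+\beta\log(1+m/\delta)$. The sequence chosen by* SOFT-GREEDY$(\beta,\delta)$ *can be sampled exactly with $O(\ell\log k)$ rounds and $O(n\ell)$ value queries in expectation.*

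*Proof.* By Definition 1, the function $S\mapsto f_{S\setminus\{b\}}(b)$ is non-increasing and supermodular. So is the indicator of $b\notin S$. The map $x\mapsto(\max\{x,0\}+\delta)^\beta$ is convex and non-decreasing. By Lemma 4, the weights of SOFT-GREEDY form a supermodular system.

Each weight costs two value queries. We have $W(\emptyset)\le n(m+\delta)^\beta$, and $W(S)\ge\delta^\beta$ on active sets. So $\Gamma\le n(1+m/\delta)^\beta$, and Theorem 1 applies. □

**Corollary 1.** *Let $f$ be monotone with diminishing overlaps, $f(\emptyset)=0$ and $m>0$. For $0<\epsilon<1/2$, take $\beta=3\epsilon^{-1}\ln n$ and $\delta=m/k$. Then* SOFT-GREEDY *can be sampled exactly in $O(\epsilon^{-1}\log n\log^2k)$ expected rounds, with $O(\epsilon^{-1}n\log n\log k)$ expected queries. With probability at least $1-1/n$, every pick $a$ satisfies*
$$f_S(a)\ge(1-\epsilon)\max_b f_S(b)-\epsilon\,\mathtt{OPT}/k ,$$
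*and the output has value at least $(1-2\epsilon)(1-1/e)\mathtt{OPT}$.*

*Proof.* The complexity bounds follow from Theorem 2. In each step, the elements with $f_S(a)+\delta<e^{-\epsilon}(\max_bf_S(b)+\delta)$ have total probability at most $ne^{-\epsilon\beta}=n^{-2}$. A union bound and $m\le\mathtt{OPT}$ give the displayed inequality. By submodularity, each step then gains at least $((1-2\epsilon)\mathtt{OPT}-f(S))/k$. Iterating $k$ times gives the value bound. □

The ratio in Corollary 1 is only a floor. The parallel and sequential outputs have the same distribution, so whenever SOFT-GREEDY beats its guarantee, the parallel algorithm beats it by the same amount.

## 4. Lower Bounds

### 4.1. General submodular functions

**Theorem 3.** *Fix $\epsilon>0$ and $\kappa\in(0,1]$. There is a constant $C$ such that, for infinitely many $k$ and $n\le k^2$, there is a distribution over monotone submodular functions with the following property.*

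*Let $G$ be the output of* SOFT-GREEDY$(\beta,\delta)$ *with $\beta\ge C\ln n$ and $0<\delta\le m$. Let $S$ be the feasible output of any algorithm with $\mathrm{poly}(n)$ queries and at most $k^{1/3}/(C\log k)$ rounds. Then, with probability $1-o(1)$,*
$$f(S)\le(3/4+\epsilon)f(G).$$

*The same statement holds, with $1-\kappa/35$ in place of $3/4+\epsilon$, for a distribution over functions that have curvature at most $\kappa$ and are $\kappa$-homogeneous.*

The ground set is a sequence of pools, each secretly split in two. An imbalance in one pool makes half of the next pool less attractive. Greedy passes the imbalance along the whole sequence and is rewarded in the last pool. A parallel algorithm advances by one pool per round.

**Parameters.** Fix a large integer constant $M$, and let $R\to\infty$. Let $\Delta$ be the least even integer above $R\log^3R$, and let $L=R+\lceil2\log_2R\rceil+1$. Define
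$$d_i=\Delta\cdot2^{\max\{0,\,i-R\}},\qquad t_1=0,\qquad t_{i+1}=t_i+d_i\qquad(1\le i\le L).$$
Put $D=d_{L-1}$ and $k=MD$. Then $R^2\Delta\le D\le2R^2\Delta$, so $R=\Theta(k^{1/3}/\log k)$. Summing the gaps gives, for large $R$ and $i<L$,
$$t_L\le3D,\qquad t_{L+1}=t_L+2D,\qquad\sum_{j\le L}t_j\le6D,\qquad t_{i+2}\le(R+4)d_i .$$
In particular $d_i^2/t_{i+2}=\Omega(\log^3R)$.

There are $L$ pools of $2k$ elements each, so $\log n=\Theta(\log R)$. Pool $i$ is split uniformly at random into halves $\mathcal A_i$ and $\mathcal B_i$, independently of the other pools.

**The function.** For a set $S$, write
$$a_i=|S\cap\mathcal A_i|,\qquad b_i=|S\cap\mathcal B_i|,\qquad y=a_L+b_L,\qquad x=|S|-y .$$
For $1\le i<L$, let $X_i=3a_i+b_{i+1}$, $Y_i=3b_i+a_{i+1}$, and
$$h_i=\min\big\{\min\{X_i,\,4t_{i+1}\}+Y_i,\ \ 8t_{i+1}-d_i/2\big\}.$$
We call $4t_{i+1}$ the *inner cap* and $8t_{i+1}-d_i/2$ the *outer cap*. Define
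$$h=\min\{a_1,20D\}+3\min\{y,20D\}+\sum_{i<L}h_i ,$$
$$g=\varphi\big(y+\min\{x,20D\}\big)+\frac{(|a_L-b_L|-D/2)_+^2}{4k},$$
where $\varphi(s)=(1+11/M)s-s^2/(4k)$ and $z_+=\max\{z,0\}$. The second term of $g$ is the *reward*. The instance is $f=h+g$.

**Lemma 5.** *The function $f$ is monotone and submodular, and its marginals are at most $6$. The function $h$ is integer-valued, has marginals at most $4$, and satisfies $h\le130D$.*

*Proof.* Sums and truncations preserve monotone submodularity, which handles $h$. Every element has total coefficient at most $4$ in $h$, and $h\le80D+8\sum_jt_j\le130D$.

The function $\varphi$ is concave and increasing on $[0,2k+20D]$, so the first term of $g$ is monotone and submodular. The reward affects second differences only for two elements of the last pool. For such a pair the first term contributes $-1/(2k)$. The reward contributes at most $1/(2k)$ if the two elements lie in the same half, and at most $0$ otherwise. So $g$ is submodular.

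The marginal in $g$ of an element of the last pool is at least
$$1+\frac{11}{M}-\frac{2(y+20D)+1+2|a_L-b_L|}{4k}\ \ge\ 0,$$
because $y+|a_L-b_L|\le2k$. So $g$ is monotone. Finally, every singleton has value at most $5+11/M\le6$. □

**Lemma 6.** *Let $\gamma=1/(2M)$. Consider a process that, with probability $1-o(1)$, never picks an element whose marginal is at least $\gamma$ below the best. Suppose that it treats elements of equal marginal symmetrically. Then its $k$ picks $G$ satisfy $f(G)\ge k-131D$ with probability $1-o(1)$.*

*Proof.* Call an element *live* if its marginal in $h$ is $4$. An element that stops being live never becomes live again.

*First phase.* Give each element an independent uniform time in $[0,k]$. Scan the elements in time order until time $t_{L+1}$, and take those that are live. Each taken element is uniform among the currently live ones. We analyze this scan and then couple it with the process.

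By Chernoff bounds, the following holds with probability $1-n^{-\omega(1)}$. For every $i<L$, each half of pools $i$ and $i+1$ has $t\pm d_i/100$ arrivals by time $t$, for all $t\le t_{i+2}+d_i$. Assume this event.

For the moment, ignore the outer caps and the two caps $20D$ in $h$. Then $\mathcal B_1$ is never live, $\mathcal A_L$ is always live, and each pair $(\mathcal A_i,\mathcal B_{i+1})$ is governed only by its inner cap.

- Up to time $t_{i+1}-d_i/50$ we have $X_i\le4t_{i+1}-d_i/25$, so no element of the pair is skipped.
- By time $t_{i+1}+d_i/100+1$ we have $X_i\ge4t_{i+1}-2$. Otherwise nothing would have been skipped, and the arrivals alone would exceed the cap.
- At least two more elements of $\mathcal B_{i+1}$ arrive by time $t_{i+1}+d_i/25$. So by then $X_i=4t_{i+1}$.

The final values of $a_i$ and $b_{i+1}$ are therefore $t_{i+1}\pm d_i/20$. Also $a_L=t_{L+1}\pm D/100$ and $b_1=0$. Since the gaps are non-decreasing and $d_{i+1}\le2d_i$,
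$$Y_i\le3t_i+t_{i+2}+d_i/4\le4t_{i+1}-3d_i/4 .$$
So $X_i+Y_i$ stays at least $d_i/4\ge3$ below the outer cap. The scan takes at most $18D$ elements. Hence none of the ignored caps affects which elements are live, and the analysis applies to the true scan.

While some element outside $\mathcal A_L$ is live, the time is at most $t_L+D/25$. Then $|a_L-b_L|\le D/10$, so all elements have the same marginal in $g$. Afterwards $a_L-b_L\ge-D/10$, so the elements of $\mathcal A_L$ have the largest marginal in $g$.

Throughout the scan, then, the live elements tie for the best marginal in $f$, and all others are worse by at least $1$. The process can thus be coupled with the scan, except with probability $o(1)$. At the end of the scan, $a_L-b_L\ge3D/2$.

*Second phase.* Suppose $a_L-b_L\ge3D/2$. The reward gives each element of $\mathcal A_L$ a marginal of at least $D/(2k)=\gamma$. It gives every other element a marginal of at most $0$. In the first term of $g$, no element has a larger marginal than those of $\mathcal A_L$.

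Since $X_{L-1}$ has reached its inner cap, elements of $\mathcal B_L$ have no larger marginal in $h$ than those of $\mathcal A_L$. So they are at least $\gamma$ below the best and are not picked, and the imbalance persists. Likewise, an element of an earlier pool is picked only if it increases $h$. The set $\mathcal A_L$ has $k$ elements and cannot run out earlier than the budget.

In both phases, every pick outside $\mathcal A_L$ raises $h$ by at least one. Thus $a_L\ge k-130D$ at the end. By monotonicity,
$$f(G)\ge\varphi(a_L)+\frac{(a_L-D/2)^2}{4k}\ge a_L-D\ge k-131D .\qquad□$$

**Lemma 7.** *Any algorithm with $\mathrm{poly}(n)$ queries and at most $R$ rounds outputs a feasible $S$ with $f(S)\le(3/4+141/M)k$, with probability $1-o(1)$.*

*Proof.* Let $\hat h_i=\min\{X_i+Y_i,\ 8t_{i+1}-d_i/2\}$. The sum $V=X_i+Y_i$ does not depend on the splits, so neither does $\hat h_i$.

Fix a set $S$. If $h_i(S)\ne\hat h_i(S)$, then $X_i>4t_{i+1}$ and $Y_i<4t_{i+1}-d_i/2$. In that case
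$$X_i-Y_i\ge\max\{d_i/2,\ V-8t_{i+1}\}.$$
The difference $X_i-Y_i$ is a sum of random signs whose squared coefficients total at most $3V$. Hoeffding's inequality, which also holds for sampling without replacement (Hoeffding, 1963), gives
$$\Pr[X_i-Y_i\ge u]\le e^{-u^2/(6V)}.$$
Take $u=d_i/2$ if $V\le16t_{i+1}$, and $u=V/2$ otherwise. In both cases $\Pr[h_i(S)\ne\hat h_i(S)]=n^{-\omega(1)}$. Similarly, the reward of $S$ is nonzero with probability at most $2e^{-D^2/(16k)}=n^{-\omega(1)}$.

Fix the algorithm's randomness, and treat its output as a query in round $R+1$. Consider an idealized run. In round $j$, queries are answered after dropping the reward and replacing $h_i$ by $\hat h_i$ for all $i>j$.

These answers depend only on the splits of pools $1,\dots,j+1$. So the queries of round $j$ are independent of the splits of the pools after $j$. The terms $h_i$ with $i>j$ and the reward involve only those pools, because $j\le R+1<L$. By a union bound, all idealized answers equal the true ones with probability $1-o(1)$.

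In that event the real and idealized runs coincide, and the output earns no reward. Its value is at most $\varphi(k)+130D=(3/4+141/M)k$. □

*Proof of Theorem 3.* For a constant $c\ge0$, consider $f+c|S|$, for which $m\le c+6$. An element whose marginal is at least $\gamma$ below the best has relative weight at most $(1-\gamma/(2m))^\beta$. This is at most $n^{-3}$ once $\beta\ge6(c+6)\gamma^{-1}\ln n$. So SOFT-GREEDY satisfies the hypothesis of Lemma 6.

The term $c|S|$ shifts all marginals equally and reveals nothing. By Lemmas 6 and 7, the ratio of the two values is at most
$$\frac{c+3/4+141/M}{c+1-131/M}$$
with probability $1-o(1)$. For the first claim, take $c=0$ and $M$ large.

For the second claim, take $c=6/\kappa$. All marginals lie in $[c,c+6]$, and $\mathtt{OPT}\ge ck$. So the function has curvature at most $\kappa$ and is $\kappa$-homogeneous. For large $M$ the ratio is at most $1-\frac{1}{5(c+1)}\le1-\kappa/35$. □

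The proof also applies to ordinary greedy with uniformly random tie-breaking.

### 4.2. Randomization and range

**Theorem 4.** *Let $k\le\sqrt n$, and allow $\mathrm{poly}(n)$ queries. Each of the following tasks requires $\Omega(k)$ rounds.*

1. *Given a weighted coverage function on an arbitrarily large universe, output with probability at least $1/2$ the set chosen by deterministic greedy.*
2. *Given a supermodular weight system with $\log\Gamma=O(k\log n)$, sample the output of the sequential sampler within total variation distance $1/4$.*

*Proof.* Choose distinct random elements $e_1,\dots,e_k$, and let $E_j=\{e_1,\dots,e_j\}$, with $E_0=\emptyset$.

For the first task, let
$$f(S)=1-2^{-|S|}+\frac{2^{-n}}{k}\,\mathbf 1\big[S\in\{E_1,\dots,E_k\}\big].$$
Every function vanishing at $\emptyset$ has a unique expansion $f(S)=\sum_{U\cap S\ne\emptyset}c(U)$. Each $c(U)$ is a combination of values of $f$ with coefficients in $\{0,\pm1\}$. The function is a coverage function exactly when all $c(U)\ge0$ (Chakrabarty & Huang, 2012). For $1-2^{-|S|}$ all coefficients equal $2^{-n}$, so they stay non-negative after the perturbation. Greedy outputs $E_k$.

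For the second task, let $w_a(S)=(2n^3)^{-|S|}$ for $a\notin S$. Multiply this by $n^3$ when $(S,a)=(E_j,e_{j+1})$ for some $j<k$. Every addition at least halves every weight. So for $S\subsetneq S'$ and $a\notin S$,
$$I_{ab}(S')\le w_b(S')\le w_b(S)/2\le I_{ab}(S).$$
The system is therefore supermodular. It has $\log\Gamma=O(k\log n)$, and the sampler outputs $E_k$ with probability $1-o(1)$.

In both tasks, an answer differs from a fixed default only if the query names some $E_j$. Suppose that there are at most $n^c$ queries, and that only $e_1,\dots,e_i$ are known. A query names an $E_j$ with $j\ge i+c+2$ with probability at most $1/\binom{n-k}{c+2}$. Reveal $c+2$ further elements after each round. By a union bound, with probability $1-o(1)$ this determines all answers. So after fewer than $k/(c+2)-1$ rounds, the output equals $E_k$ with probability $o(1)$. □

In particular, the factor $\log\Gamma$ in Theorem 1 cannot be replaced by a smaller power of $\log\Gamma$, even at the price of additional polylogarithmic factors in $n$.

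## 5. Applications

**Coverage, facility location and influence.** In a weighted coverage function, the overlap of $a$ and $b$ is the weight of the items that both cover and $S$ does not. This can only shrink as $S$ grows. Facility location, probabilistic coverage, and influence in the live-edge models of Kempe et al. (2003) are all weighted coverage functions. The bounds of Theorem 2 do not depend on the size of the universe.

The class is closed under non-negative sums and under adding modular functions. It therefore contains the movie and taxi objectives of Balkanski & Singer (2018b). It also contains graph cuts, whose overlaps are constant.

**The exponential mechanism and homogeneity.** Lemma 4 also applies to the weights $\exp(f_S(a)/\sigma)$. For monotone $f$ they have $\Gamma\le ne^{m/\sigma}$. The temperature $\sigma=\epsilon\,\mathtt{OPT}/(k\ln n)$ loses at most $\epsilon\,\mathtt{OPT}/k$ per step in expectation. If $f$ is $\mu$-homogeneous with diminishing overlaps and $\epsilon\le1$, Theorem 1 samples this process in $O((1+\mu)\epsilon^{-1}\log n\log k)$ expected rounds. Here homogeneity bounds the running time.

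**Pairwise conflicts.** Given a conflict graph, multiply $w_b(S)$ by $\prod_{a\sim b}\mathbf 1[a\notin S]$. The system stays supermodular by Lemma 4. So Theorem 1 also covers soft greedy over matchings, assignments and independent sets.

**$k$-means++.** After choosing a uniform first center $c$, this algorithm samples with weights $w_b(S)=\min_{a\in S+c}\operatorname{dist}(a,b)^2$ (Arthur & Vassilvitskii, 2007). Here $I_{ab}(S)=(w_b(S)-\operatorname{dist}(a,b)^2)_+$, which is non-increasing in $S$.

Let $\Lambda$ be the ratio of the largest to the smallest nonzero distance. Then $\Gamma\le n\Lambda^2$. The exact seeding distribution can thus be sampled in $O(\log k\cdot\log(n\Lambda))$ expected rounds. Each round needs only distance evaluations, minima and comparisons, with no sequential pass over the candidates.

## 6. Related Work

**Low adaptivity.** Besides the papers cited in the introduction, Breuer et al. (2020) and Chen et al. (2021) give practical algorithms with ratio $1-1/e-\epsilon$. The best of these algorithms need only $O(\log n)$ rounds for fixed $\epsilon$ and apply to every monotone submodular function. Their guarantees are relative to $\mathtt{OPT}$. Corollary 1 uses more rounds and a smaller class of functions, and in exchange reproduces a sequential output distribution. Theorem 3 shows that some restriction on the class is necessary.

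**Randomized greedy.** Greedy with the exponential mechanism appears in Gupta et al. (2010), and its differentiable versions in Tschiatschek et al. (2018) and Sakaue (2021). Power weights are studied by Epasto et al. (2020). The condition on overlaps is due to Korula et al. (2015), who used it for online welfare maximization.

**Parallel simulation of sequential processes.** The closest precedent is Blelloch et al. (2012). They showed that random greedy maximal independent set has dependency depth $O(\log^2n)$, and Fischer & Noever (2018) improved this to $O(\log n)$. That process is the case of $0/1$ weights with pairwise conflicts, for which Theorem 1 recovers a bound of $O(\log^2n)$. Our growing windows follow their degree-reduction idea, and Lemma 3 takes the place of a bound on degrees.

Thinning of Poisson proposals goes back to Lewis & Shedler (1979). Liu & Yin (2022) use fixed-point iteration on shared randomness to simulate single-site dynamics, under a norm bound on the influence matrix. Theorem 1 needs no such bound. For arbitrary distributions given by a counting oracle, Anari et al. (2024) obtain sublinear round complexity and prove a polynomial lower bound.

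For $k$-means++, the parallel variant of Bahmani et al. (2012) changes the output distribution. The exponential-race algorithm of Makarychev et al. (2020) preserves it, but processes the candidates of each round sequentially.

**Lower bounds.** Hiding one block per round goes back to Karp et al. (1988). It was used for submodular maximization by Balkanski & Singer (2018a) and Li et al. (2020). The polynomial bounds of Li et al. concern ratios within $o(1)$ of $1-1/e$ or $1/2$, whereas Theorem 3 gives a constant gap against soft greedy on the same instance. Our terms $h_i$ adapt the hidden-capacity functions of Svitkina & Fleischer (2011), and the reward adapts the construction of Feige et al. (2011). Adding a modular term to control curvature is the reduction of Balkanski & Singer (2018b).

## References

Anari, N., Gao, R., and Rubinstein, A. Parallel sampling via counting. In *STOC*, 2024.

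Arthur, D. and Vassilvitskii, S. k-means++: The advantages of careful seeding. In *SODA*, 2007.

Bahmani, B., Moseley, B., Vattani, A., Kumar, R., and Vassilvitskii, S. Scalable k-means++. *PVLDB*, 2012.

Balkanski, E. and Singer, Y. The adaptive complexity of maximizing a submodular function. In *STOC*, 2018a.

Balkanski, E. and Singer, Y. Approximation guarantees for adaptive sampling. In *ICML*, 2018b.

Balkanski, E., Rubinstein, A., and Singer, Y. An exponential speedup in parallel running time for submodular maximization without loss in approximation. In *SODA*, 2019.

Blelloch, G. E., Fineman, J. T., and Shun, J. Greedy sequential maximal independent set and matching are parallel on average. In *SPAA*, 2012.

Breuer, A., Balkanski, E., and Singer, Y. The FAST algorithm for submodular maximization. In *ICML*, 2020.

Chakrabarty, D. and Huang, Z. Testing coverage functions. In *ICALP*, 2012.

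Chen, Y., Dey, T., and Kuhnle, A. Best of both worlds: Practical and theoretically optimal submodular maximization in parallel. In *NeurIPS*, 2021.

Ene, A. and Nguyen, H. L. Submodular maximization with nearly-optimal approximation and adaptivity in nearly-linear time. In *SODA*, 2019.

Epasto, A., Mahdian, M., Mirrokni, V., and Zampetakis, M. Optimal approximation-smoothness tradeoffs for soft-max functions. In *NeurIPS*, 2020.

Fahrbach, M., Mirrokni, V., and Zadimoghaddam, M. Submodular maximization with nearly optimal approximation, adaptivity and query complexity. In *SODA*, 2019.

Feige, U., Mirrokni, V., and Vondrák, J. Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 2011.

Fischer, M. and Noever, A. Tight analysis of parallel randomized greedy MIS. In *SODA*, 2018.

Gupta, A., Ligett, K., McSherry, F., Roth, A., and Talwar, K. Differentially private combinatorial optimization. In *SODA*, 2010.

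Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

Karp, R. M., Upfal, E., and Wigderson, A. The complexity of parallel search. *Journal of Computer and System Sciences*, 1988.

Kempe, D., Kleinberg, J., and Tardos, É. Maximizing the spread of influence through a social network. In *KDD*, 2003.

Korula, N., Mirrokni, V., and Zadimoghaddam, M. Online submodular welfare maximization: Greedy beats 1/2 in random order. In *STOC*, 2015.

Last, G. and Penrose, M. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

Lewis, P. A. W. and Shedler, G. S. Simulation of nonhomogeneous Poisson processes by thinning. *Naval Research Logistics Quarterly*, 1979.

Li, W., Liu, P., and Vondrák, J. A polynomial lower bound on adaptive complexity of submodular maximization. In *STOC*, 2020.

Liu, H. and Yin, Y. Simple parallel algorithms for single-site dynamics. In *STOC*, 2022.

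Makarychev, K., Reddy, A., and Shan, L. Improved guarantees for k-means++ and k-means++ parallel. In *NeurIPS*, 2020.

Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 1978.

Sakaue, S. Differentiable greedy algorithm for monotone submodular maximization: Guarantees, gradient estimators, and applications. In *AISTATS*, 2021.

Svitkina, Z. and Fleischer, L. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 2011.

Tschiatschek, S., Sahin, A., and Krause, A. Differentiable submodular maximization. In *IJCAI*, 2018.
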